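\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}

\begin{document}
\title{Fictitious Play in $3\times 3$ Games: a short proof of the abundance of periodic play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Strien and Sparrow showed that, in a family of $3\times3$ games extending Shapley's example, fictitious play has infinitely many orbits with cyclic play of each essential period $6n$. We give a short proof which can be checked by hand. In terms of accumulated payoffs, a spell of dithering is a periodic motion in a plane, and two spells fit together precisely when one linear equation holds. Brouwer's theorem solves these equations. We also determine what remains true when decisive steps are counted one at a time.
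\end{abstract}

\section{Introduction}

Our aim is to give an elementary proof of the theorem of van Strien and Sparrow \cite{vSS} on cyclic play in the games with payoff matrices
\begin{equation}
A=\begin{pmatrix}1&0&\beta\\ \beta&1&0\\ 0&\beta&1\end{pmatrix},\qquad
B=\begin{pmatrix}-\beta&1&0\\ 0&-\beta&1\\ 1&0&-\beta\end{pmatrix},\qquad \beta\in(0,1).
\end{equation}
The limiting case $\beta=0$ is the example of Shapley \cite{Sh}. The state space $\Sigma$ consists of pairs $p=(p^A,p^B)$ of probability vectors in $\R^3$, a row and a column. Strategy $i$ is a best response for player $A$ if it maximises $(Ap^B)_i$, and $j$ is a best response for player $B$ if it maximises $(p^AB)_j$. Let $BR(p)\subset\Sigma$ be the set of pairs of mixtures of best responses. The dynamics is
\begin{equation}\label{eq:fp}
\frac{dp}{dt}\in BR(p)-p,\qquad\text{or, with } s=e^t,\qquad \frac{d(sp)}{ds}\in BR(p).
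\end{equation}
The two forms have the same orbits. The equilibrium $E$ has all its coordinates equal to $1/3$. We put $\sigma=(\sqrt5-1)/2$.

The \emph{play} of an orbit is the sequence $(i_k,j_k)$, $k\ge0$, of its successive pairs of best responses, and each pair is a \emph{step}. Writing $\bar i=\{1,2,3\}\setminus\{i\}$, we shall be concerned with plays which follow the hexagon
\begin{equation}\label{eq:hex}
(\bar1,\bar1),\ (\bar1,\bar2),\ (\bar2,\bar2),\ (\bar2,\bar3),\ (\bar3,\bar3),\ (\bar3,\bar1).
\end{equation}
On the \emph{leg} $(\bar i,\bar j)$ the players circle among the four pairs in $\bar i\times\bar j$, and then they pass to the next leg.

\subsection{Periodic Play}

A play is \emph{cyclic} if it is a periodic sequence, in which case we extend it periodically to all $k\in\Z$. Step $k$ is \emph{decisive} if some player uses all three strategies during the steps $k-3,\dots,k$; otherwise the players \emph{dither}. A maximal block of consecutive decisive steps is a \emph{decisive move}. A cyclic play has \emph{essential period} $6n$ if in one least period it goes $n$ times round (\ref{eq:hex}), with one decisive move at each of the $6n$ changes of leg and no others.

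\begin{theo}[van Strien and Sparrow {\cite[Theorem 1.1]{vSS}}]\label{thm:main}
Let $\beta\in(0,1)$ and $n\ge1$. Then (\ref{eq:fp}) has a sequence of distinct orbits with cyclic play of essential period $6n$, whose least periods tend to infinity. Moreover,
\begin{itemize}
\item if $\beta<\sigma$, each of them arrives at $E$ after a finite time;
\item if $\beta>\sigma$, each of them is a periodic orbit.
\end{itemize}
\end{theo}

As in \cite{vSS}, the two players are never indifferent simultaneously along these orbits, except at $E$. The first item should be compared with the theorem of Krishna and Sj\"ostr\"om \cite{KS}, by which, in a generic game, cyclic convergence to an equilibrium of this kind cannot take place from an open set of initial conditions.

\subsection{Counting Decisive Steps}

The essential period is described in two ways in \cite{vSS}. In the discussion following the theorem, and in its proof, it counts circuits of the hexagon: the orbits come from points of period $n$ of a return map around it. This is the meaning adopted above. The formal definition there counts instead the $k\in\{0,\dots,N-1\}$, with $N$ the period, for which step $k$ is decisive or $k\le2$. We call this number the \emph{step count}. Dropping the words `or $k\le 2$' gives the \emph{cyclic step count}.

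These numbers can differ from the essential period, because one change of leg can produce three decisive steps. The next theorem shows that our construction covers the formal definition in every case in which the resulting statement is true. Let $\beta_0=(\sqrt{13}-3)/2\approx0.303$.

\begin{theo}\label{thm:count}
Let $\beta\in(0,1)$.
\begin{itemize}
\item For $n\ge2$, Theorem~\ref{thm:main} remains true with either step count in place of the essential period.
\item For $n=1$ it is false for the step count: the cyclic plays of pure strategies with step count $6$ which occur along orbits have bounded period.
\item For $n=1$ and the cyclic step count, it is true if $\beta>\beta_0$, and false in the same sense if $\beta<\beta_0$.
\end{itemize}
\end{theo}

\subsection{The idea of the proof and its relation to earlier work}

The proof in \cite{vSS} projects the flow to $\partial\Sigma$, estimates the twisting of its transition maps, and finds four families of quadrilaterals by computer algebra. It then studies a model `jitter map' and lifts the resulting orbits back to $\Sigma$ using Sparrow, van Strien and Harris \cite{SSH}. We know of no other proof; van Strien \cite{vS} refers to \cite{vSS} for these examples.

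We work with accumulated payoffs, and we end a leg when the incoming strategy draws level with the \emph{outgoing} one, whether or not either is a best response at that moment. With this choice a leg is a periodic planar motion, a change of leg is a quarter turn of the plane, and all the best response inequalities hold automatically. What is left is an exact linear relation between the durations of consecutive legs. It yields both the orbits and the threshold $\sigma$. The only result we quote is Brouwer's theorem, that a continuous map of a closed box into itself has a fixed point.

Several ingredients are borrowed. Accumulated payoffs are standard coordinates, see Biggar and Papadimitriou \cite{BP}, and linear relations between the durations of steps go back to Rosenm\"uller \cite{Ro} and to \cite{KS}. The conserved quantity $H_m$ below is the zero-sum Lyapunov function of Hofbauer \cite{Ho} and Harris \cite{Ha} for a $2\times2$ subgame; in \cite{vS} this function serves as the Hamiltonian of a piecewise translation flow. Invariant quadrilaterals appear in \cite{SSH}. Exploiting the mismatch between consecutive quadrilaterals, and applying Brouwer's theorem to ratios of their sizes, are ideas from \cite[Section 5]{vSS}.

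\section{Basic facts about the Shapley system}

Give strategy $i$ of player $A$ the label $2i$, and strategy $j$ of player $B$ the label $2j-1$. Labels are read modulo $6$. Define the \emph{scores}
$$w_{2i}=s\,(Ap^B)_i,\qquad w_{2j-1}=s\,\frac{(p^AB)_j+\beta}{1+\beta},$$
and put $c_m=\beta$ for even $m$ and $c_m=\beta/(1+\beta)$ for odd $m$. Each player uses the strategy with her highest score. With a dot denoting $d/ds$, (\ref{eq:fp}) becomes a single rule for both players:
\begin{equation}\label{eq:rule}
\text{while $m$ is played,}\qquad(\dot w_{m+1},\dot w_{m+3},\dot w_{m+5})=(1,\,c_{m+1},\,0).
\end{equation}

Only differences between scores of the same player matter. So we regard $w$ as a point of the four-dimensional space $W$ obtained by ignoring a constant added to the even scores and a constant added to the odd ones. Then
\begin{equation}\label{eq:L}
w=s\,L(p-E),
\end{equation}
where $L$ is a linear map from pairs of vectors with coordinate sum zero to $W$. It is an isomorphism, because $A$ and $B$ preserve such vectors and have non-zero determinants $1+\beta^3$ and $1-\beta^3$.

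A \emph{score path} is a continuous path in $W$ along which, apart from a discrete set of times, each player has a unique highest score and (\ref{eq:rule}) holds. It remains a score path if time is translated. By (\ref{eq:L}), a score path gives the solution $p=E+L^{-1}w/s$ of (\ref{eq:fp}), provided $s>0$ and $p$ lies in $\Sigma$.

\section{The dynamics of the scores}

For each $m\in\Z$ we use the following coordinates on $W$:
\begin{equation}\label{eq:coord}
\begin{aligned}
x&=w_{m+2}-w_m,&\qquad f&=w_m-w_{m+4},\\
y&=w_{m+3}-w_{m+1},& g&=w_{m+3}-w_{m+5}.
\end{aligned}
\end{equation}
In the cone $\{f>0,\ g>0\}$ the strategies $m+4$ and $m+5$ are not played. From now on a \emph{leg} of index $m$ is a piece of score path which crosses this cone from $g=0$ to $f=0$. The indices $m=3,4,\dots,8$ give the six legs of (\ref{eq:hex}), in that order. Let
$$\mu=\frac{(1+\beta)(1+2\beta)}{4-\beta^2}=1+\frac{3(\beta^2+\beta-1)}{4-\beta^2},$$
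so that $\mu-1$ has the sign of $\beta-\sigma$.

\begin{theo}\label{thm:scores}
Let $n\ge1$ and let $q$ be an integer with $3n/2\le q\le 3n$; if $\beta>\beta_0$, then $q=0$ is allowed too. For each large integer $\nu$ there are a number $\lambda_\nu>0$ and a score path, made of consecutive legs $m\in\Z$, such that
\begin{itemize}
\item leg $m+6n$ is leg $m$ with scores and time both scaled by $\lambda_\nu$, and $\lambda_\nu\to\mu^{3n}$ as $\nu\to\infty$;
\item the play is cyclic with essential period $6n$, and its least period tends to infinity with $\nu$;
\item of the $6n$ decisive moves in a period, $q$ have three steps and the others have one;
\item the players are never both indifferent.
\end{itemize}
\end{theo}

This is proved in Section~\ref{sec:proof}. The freedom in the choice of $q$ is needed only for Theorem~\ref{thm:count}.

\section{Consequences for the original flow}\label{sec:orig}

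\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a path from Theorem~\ref{thm:scores}, say with $q=3n$, and write $\lambda=\lambda_\nu$.

Suppose $\lambda>1$. The legs $m<0$ have finite total duration, so we can translate time so that the path is defined exactly for $s\in(0,\infty)$. Then $w(\lambda s)=\lambda w(s)$, and $p=E+L^{-1}w/s$ satisfies $p(\lambda s)=p(s)$. In particular $sp(s)\to0$ as $s\to0$. Hence $p(s)$ is the average of the pure strategy pairs played during $(0,s)$, and so lies in $\Sigma$. It is a periodic orbit, with period $\log\lambda$ in the time $t$.

Suppose $\lambda\le1$. Then $w$ is bounded on the legs $m\ge0$. If leg $0$ starts at a large enough time, $p=E+L^{-1}w/s$ therefore stays in $\Sigma$ from then on. If $\lambda<1$, these legs have finite total duration and $w\to0$ along them. So $p$ arrives at $E$ after a finite time, and may be continued by resting there.

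In either case we have an orbit with the required play. For large $\nu$ we have $\lambda_\nu<1$ if $\beta<\sigma$, and $\lambda_\nu>1$ if $\beta>\sigma$. Since the least periods tend to infinity, infinitely many of the orbits are distinct.
\end{proof}

\section{Proof of Theorem~\ref{thm:scores}}\label{sec:proof}

\subsection{A geometric description of one leg}\label{ss:leg}

Fix $m$ and write $a=c_m$, $b=c_{m+1}$. In the cone $\{f>0,\ g>0\}$ the play is decided by the signs of $x$ and $y$, and (\ref{eq:rule}) reads
\begin{equation}\label{eq:rates}
(\dot x,\dot f)=\begin{cases}(1,\,-a)&y<0,\\(-a,\,a-1)&y>0,\end{cases}
\qquad
(\dot y,\dot g)=\begin{cases}(b-1,\,b)&x<0,\\(1,\,1-b)&x>0.\end{cases}
\end{equation}
So $f$ decreases and $g$ increases. The point $(x,y)$ moves independently of them and conserves the \emph{amplitude}
$$H_m(x,y)=\max\{x,(b-1)x\}+\max\{ay,-y\}.$$
Thus a point $(x,y)\ne0$ runs anticlockwise round a quadrilateral. Starting from the third quadrant, the pairs played in one turn are
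\begin{equation}\label{eq:four}
\{m,m+1\},\quad\{m+2,m+1\},\quad\{m+2,m+3\},\quad\{m,m+3\}.
\end{equation}
Let $\zeta_m\colon\R\to\R^2$ be such a planar motion of amplitude $1$, chosen to depend only on the parity of $m$, and let $\omega_m$ be its period. The motions of amplitude $h$ are the time translates of $h\,\zeta_m(s/h)$.

\subsection{Joining consecutive legs}

By (\ref{eq:coord}), the point with coordinates $(x,y,f,g)$ for the index $m$ has coordinates
\begin{equation}\label{eq:change}
(y,\ -x-f,\ g-y,\ -f)
\end{equation}
for the index $m+1$. At the end of a leg $f=0$, so the plane undergoes the quarter turn $Q(x,y)=(y,-x)$.

Any arc of the planar motion determines a leg: integrate (\ref{eq:rates}) so that $g$ \emph{starts} at $0$ and $f$ \emph{ends} at $0$. By monotonicity $f$ and $g$ are positive in between, so this is indeed a piece of score path.

\begin{prop}\label{prop:join}
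Suppose that, for each $m$, leg $m$ is determined by an arc of duration $T_m>0$ from $Qz_{m-1}$ to $z_m=(x_m,y_m)\neq0$. Then leg $m$ ends where leg $m+1$ begins if and only if
\begin{equation}\label{eq:join}
T_{m+1}=\rho_mT_m+\ell_m(z_{m-1},z_m,z_{m+1}),\qquad\text{where }\ \rho_m=\frac{1+c_{m+1}}{2-c_{m+1}}
\end{equation}
and $\ell_m$ is a linear form depending only on $\beta$ and the parity of $m$.
\end{prop}

\begin{proof}
Put $c=c_{m+1}$ and $\kappa=1-c+c^2$. Note that $c$ is the $b$ of leg $m$ and the $a$ of leg $m+1$. Whatever the signs of $x$ and $y$, (\ref{eq:rates}) gives
$$(2-c)\dot g+(2c-1)\dot y=\kappa\ \text{ on leg }m,\qquad (1+c)\dot f+(2c-1)\dot x=-\kappa\ \text{ on leg }m+1.$$
Let $G$ be the final value of $g$ on leg $m$, and $F$ the initial value of $f$ on leg $m+1$. Integrating,
\begin{align*}
(2-c)\,G+(2c-1)(y_m+x_{m-1})&=\kappa\, T_m,\\
(1+c)\,F+(2c-1)(y_m-x_{m+1})&=\kappa\, T_{m+1}.
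\end{align*}
By (\ref{eq:change}) the legs join if and only if $F=G-y_m$. Substituting for $F$ and $G$ gives (\ref{eq:join}).
\end{proof}

Observe that $\rho_m\rho_{m+1}=\mu$ for every $m$.

\subsection{Two kinds of corner}\label{ss:corner}

We call the end point $z$ of the arc of leg $m$ its \emph{corner}. If $H_m(z)=1$, the amplitude of the next leg is
$$H_{m+1}(Qz)=\max\{y,(a-1)y\}+\max\{-bx,x\}.$$
This function is affine on each side of the quadrilateral $H_m=1$. Its values at the vertices are
$$\begin{array}{c|cccc}
z&(0,-1)&(1,0)&(0,1/a)&(-1/(1-b),0)\\ \hline
H_{m+1}(Qz)&1-a&1&1/a&b/(1-b)
\end{array}$$
We use two arcs on which it is strictly monotone. In the plays displayed below, which are read off from (\ref{eq:four}), $m$ has been subtracted from all labels and the decisive steps are underlined.

\begin{itemize}
\item A \emph{simple corner} has $x>0$. This arc is mapped homeomorphically onto $I_m=(1-c_m,\,1/c_m)$. The corner falls within the steps $\{2,1\},\{2,3\}$, which the two legs have in common, and the play is
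$$\dots,\{0,3\},\{0,1\},\{2,1\},\{2,3\},\underline{\{4,3\}},\{4,1\},\{2,1\},\dots$$
\item A \emph{triple corner} has $m$ even and $x<0<y$. As $a=b/(1-b)=\beta$, this arc is mapped homeomorphically onto $I_m=(\beta,\,1/\beta)$. Here $Qz$ is in the first quadrant, and the play is
$$\dots,\{2,1\},\{2,3\},\{0,3\},\underline{\{4,3\}},\underline{\{4,1\}},\underline{\{2,1\}},\{2,3\},\dots$$
\end{itemize}
At a corner of either kind one of the players has a unique best response. The same holds inside a leg, because $(x,y)\ne0$.

\subsection{Closing up the path}

Prescribe a triple corner for $q$ of the $3n$ even residues $m$ modulo $6n$, and a simple corner for all other residues. For $r\in I_m$ let $P_m(r)$ be the corner of the prescribed kind with $H_m(P_m(r))=1$ and $H_{m+1}(QP_m(r))=r$. It depends continuously on $r$, and $I_m$ is an interval. So there are continuous functions $\theta_m,\phi_m\colon I_m\to\R$, depending only on $m$ modulo $6n$, with
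$$P_m(r)=\zeta_m(\theta_m(r)),\qquad QP_m(r)=r\,\zeta_{m+1}(\phi_m(r)).$$

\medskip\noindent\emph{The number of turns on each leg.}
We claim that there are $r_m^*\in I_m$, periodic in $m$ with period $6n$, such that $r^*_1\cdots r^*_{6n}=\mu^{3n}$. Multiplying the end points of the $I_m$, we see that this amounts to
\begin{equation}\label{eq:range}
\frac{\beta^q(1-\beta)^{3n-q}}{(1+\beta)^{3n}}<\mu^{3n}<\Big(\frac{1+\beta}{\beta^2}\Big)^{3n}.
\end{equation}
The right inequality holds because $\beta^2(1+2\beta)<3<4-\beta^2$. The left one holds for $q\ge3n/2$ because $(1+\beta)\mu>(1+4\beta)/4\ge\sqrt\beta$. For $q=0$ it holds exactly when $\beta>\beta_0$, since
\begin{equation}\label{eq:beta0}
(1+\beta)\mu-(1-\beta)=\frac{(\beta+3)(\beta^2+3\beta-1)}{4-\beta^2}.
\end{equation}
This proves the claim. As $\rho_1\cdots\rho_{6n}=\mu^{3n}$ too, there is a positive $6n$-periodic sequence $(K_m)$ with
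$$r_m^*=\rho_m\frac{K_m\omega_m}{K_{m+1}\omega_{m+1}}.$$
The condition that these quotients lie in the $I_m$ is open, and is unaffected by scaling $(K_m)$. So, after a small change of $r^*$, we may assume that $K_1,\dots,K_{6n}$ are \emph{distinct positive integers}. The product of the $r^*_m$ is still $\mu^{3n}$.

\medskip\noindent\emph{The amplitudes.}
Fix a closed box $D\subset I_1\times\dots\times I_{6n}$ with $r^*$ in its interior. Given $r\in D$, extended periodically, define $h_m$ for $m\in\Z$ by $h_0=1$ and $h_{m+1}=r_mh_m$. Put
$$z_m=h_mP_m(r_m),\qquad T_m=h_m\tau_m,\qquad \tau_m=\nu K_m\omega_m+\theta_m(r_m)-\phi_{m-1}(r_{m-1}).$$
For large $\nu$ all $\tau_m$ are positive. Since $Qz_{m-1}=h_m\zeta_m(\phi_{m-1}(r_{m-1}))$, the planar motion carries $Qz_{m-1}$ to $z_m$ in time $T_m$. After division by $h_m\tau_{m+1}$, equation (\ref{eq:join}) becomes
\begin{equation}\label{eq:fix}
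r_m=\frac{\rho_m\tau_m+e_m(r)}{\tau_{m+1}},
\end{equation}
where
$$e_m(r)=\ell_m\big(P_{m-1}(r_{m-1})/r_{m-1},\ P_m(r_m),\ r_mP_{m+1}(r_{m+1})\big)$$
is continuous on $D$ and independent of $\nu$. The equations (\ref{eq:fix}) are $6n$-periodic in $m$. Their right-hand sides define a continuous map $D\to\R^{6n}$, which converges uniformly to the constant $r^*$ as $\nu\to\infty$. For large $\nu$ it therefore maps $D$ into itself and has a fixed point $r$, by Brouwer's theorem. Moreover $r\to r^*$ as $\nu\to\infty$.

By Proposition~\ref{prop:join} the corresponding legs join up to a score path. Leg $m+6n$ is leg $m$ scaled by $\lambda_\nu=r_1\cdots r_{6n}$, and $\lambda_\nu\to\mu^{3n}$. In particular the play repeats after $6n$ legs. Leg $m$ has $4\nu K_m+O(1)$ steps, so for large $\nu$ the decisive moves are exactly those listed in Section~\ref{ss:corner}. Because the $K_m$ are distinct, the $6n$ spells of dithering between these moves have distinct lengths for large $\nu$. Hence the play has no shorter period, and Theorem~\ref{thm:scores} is proved.\hfill\qed

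\section{Proof of Theorem~\ref{thm:count}}

For $n\ge2$ apply Theorem~\ref{thm:scores} with $n'=\lceil n/2\rceil$ in place of $n$ and with $q=3\lfloor n/2\rfloor$, so that $3n'/2\le q\le3n'$. The cyclic step count is $6n'+2q=6n$. If the orbit is started in the first decisive step of a triple corner, its step count is $6n$ as well. For $n=1$ and $\beta>\beta_0$, the choice $q=0$ gives cyclic step count $6$. In both cases Section~\ref{sec:orig} applies unchanged.

For the negative assertions, note that the step count is at least the cyclic step count. So consider an orbit with a cyclic play of pure strategies, of large period $N$ and cyclic step count at most $6$. Constants below depend only on $\beta$.

\medskip\noindent\emph{The play follows the hexagon.}
A strategy can only be replaced by one whose score has been growing faster. By (\ref{eq:rule}) the possible transitions are therefore
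\begin{align*}
\{m,m+1\}&\to\{m+1,m+2\}\text{ or }\{m+1,m+4\},\\
\{m,m+3\}&\to\{m,m+1\},\ \{m+3,m+4\}\text{ or }\{m+1,m+4\}.
\end{align*}
Any three successive pairs are distinct. So during a spell of dithering they involve exactly two strategies of each player, and these four strategies stay the same throughout the spell. Some spell has at least $N/6-1$ steps. The transitions allow no cycle on the strategies $m,m+1,m+3,m+4$. Hence this spell uses $m,\dots,m+3$ for some $m$, and follows (\ref{eq:four}).

When $\{m,m+3\}$ is first played in this spell we have $f,g>0$, so Section~\ref{ss:leg} applies until $f=0$. By then $g$ is at least a constant times $N$ times the amplitude. As long as $g>0$, strategy $m+5$ is not played and $f$ goes on decreasing. By (\ref{eq:change}) the orbit therefore begins a leg of index $m+1$. This leg has comparable amplitude and its $f$ starts at $g-y$, so it too has at least a constant times $N$ steps. Repeating the argument, we obtain any fixed number of consecutive long legs when $N$ is large.

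\medskip\noindent\emph{Counting.}
A corner with $x\ge0$ gives the play displayed for simple corners, with one decisive step. At a corner with $x<0$, the player who gives up $m$ plays (with $m$ subtracted)
$$2,2,0,4,4,2\quad\text{or}\quad2,2,0,4,2,2\quad\text{or}\quad2,0,0,4,2,2,$$
according as $y>0$, $y=0$ or $y<0$. Each of these gives three decisive steps. Six successive legs use six different sets of strategies, so a period contains at least six corners. It therefore contains exactly six, all with $x\ge0$. The six decisive steps are far apart, so at most one of them is among the steps $0,1,2$. The step count is thus at least $8$, which proves the second item.

Finally, let $h_m$ and $h_m\tau_m$ be the amplitudes and durations of these legs, and $r_m=h_{m+1}/h_m$. As $x\ge0$ at each corner, $1-c_m\le r_m\le 1/c_m$. Equation (\ref{eq:join}) gives $r_m\tau_{m+1}=\rho_m\tau_m+O(1)$, and periodicity of the play gives $\tau_{m+6}=\tau_m+O(1)$. If $N$ can be arbitrarily large, the product of six consecutive $r_m$ therefore tends to $\mu^3$. Hence $\mu\ge(1-c_0)(1-c_1)=(1-\beta)/(1+\beta)$, and $\beta\ge\beta_0$ by (\ref{eq:beta0}).\hfill\qed

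\section{Conclusion}

Two quantities govern cyclic play near the hexagon. The duration of a leg is multiplied by about $\mu$ every two legs, and this decides whether an orbit is periodic or falls into $E$. The amplitude is multiplied at each corner by a factor which can be chosen within an interval. Inequality (\ref{eq:range}) says that the amplitude can keep pace with the duration, and this allows the number of steps on each leg to repeat. We have not treated the further theorems of \cite{vSS} on non-periodic dithering, chaos and perturbed games.

\end{document}
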